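\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fY}{\mathfrak{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Database Matching Under Optimally Chosen Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A publisher of time-indexed data can hinder de-anonymization without reporting anything false, by deleting entries or replacing them with coarser descriptions. Because deletions also destroy synchronization, this defense falls outside the theory of additive distortions. In this work, the optimal defense is determined for every memoryless database, every system of descriptions and every budget. The matching capacity is shown to be a single-letter rate-distortion function. For deletions alone it is the Hamming rate-distortion function, so silently dropping a fraction of the entries hides users exactly as well as falsifying that fraction. Below the capacity, one attack defeats all rowwise mechanisms and narrows the candidates to a bounded list against any mechanism. Above it, a one-pass mechanism that remembers a single symbol makes the success probability of every attack vanish. The same function gives a $k$-anonymity guarantee for databases with no statistical model. For Markov databases, closed-form capacities are derived under deletions and under dummy insertions. They hold for small budgets in general, and for all budgets in families of binary chains.
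\end{abstract}

\section{Introduction}

Removing the names from a database does not make it anonymous, since its rows can often be matched with records available elsewhere \cite{sweeney97,narayanan}. The information-theoretic study of such attacks \cite{cullina,shirani} asks how fast the number of users may grow with the number of attributes before matching fails. For a publisher, the purpose of this study is to learn how much of the data has to be given up to protect the users.

Bakirtas and Erkip \cite{be21} brought synchronization errors into the problem. For an \textit{i.i.d.} database over an alphabet $\fX$ whose columns are deleted with probability $\delta<1-1/|\fX|$, they showed that every growth rate below
\begin{equation}\label{eq:be}
H(X)-H_b(\delta)-\delta\log(|\fX|-1)
\end{equation}
allows matching, and they extended the bound to partial knowledge of the deletion locations. Later work showed that a random pattern common to all rows gives the larger capacity $(1-\delta)H(X)$, while for independent patterns only bounds are known \cite{be24}. The latter case is tied to the information rate of the deletion channel \cite{diggavi}, which for uniform bits stays positive for every $\delta<1$ \cite{jeong}. In \cite{be23} the deletions are adversarial, but one pattern is still shared by all rows, and a user counts as protected if some pattern makes that user's row collide with another. None of these results gives the best way to protect nearly all users at once.

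In this paper, we solve that design problem. As observed in \cite{be21}, the distribution of a database is fixed and cannot be optimized. The deletions, however, can be. Consider a bank that releases the ordered list of transaction types of each customer, without time stamps. It may drop a transaction, or report ``food'' in place of ``restaurant''. These are the suppression and generalization operations used for $k$-anonymity \cite{sweeney02}. If each entry stayed in its column, the trade-off between privacy and utility would be a classical rate-distortion problem \cite{sankar}. Here each deletion shifts the rest of the row, and the number of ways to shorten a row depends on the arrangement of its symbols.

We show that the problem nevertheless has a single-letter solution for every memoryless database. With deletions alone, the optimal rule is to publish a symbol whenever it repeats the last published one, and otherwise to drop it with a probability inversely proportional to its frequency, capped at one. It follows that \eqref{eq:be} is exactly the capacity against the best publisher when $\delta\le(|\fX|-1)\min_x p_X(x)$, and we find the capacity for all larger $\delta$ as well. We then remove the statistical assumptions from the privacy guarantee, and obtain exact capacities for Markov databases.

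Several earlier ideas enter the proofs. Our attack treats the published row as a causal predictor of the original one, as in source coding with feedforward \cite{weissman}. For uniform data this reduces to the supersequence count \cite{chvatal} used in \cite{be21}. In the binary symmetric case, the cancellation behind our Lemma~\ref{lem:mech} appears in the proof of \cite[Lemma 3.2]{con}, where it bounds the probability that a Markov codeword is a subsequence of a given word. We realize this cancellation as a mechanism, for arbitrary distributions and descriptions. Theorem~\ref{thm:arb} is an analogue of the type covering lemma \cite{berger} for a linear number of deletions; coverings with a fixed number of edits are studied in \cite{lenz}. Theorem~\ref{thm:markov}(a) parallels Gray's theorem on the Hamming rate-distortion function of Markov sources \cite{gray}.

Section~\ref{sec:form} states the problem. Section~\ref{sec:iid} gives the capacity of memoryless databases and the optimal mechanism. Section~\ref{sec:arb} treats arbitrary databases, and Section~\ref{sec:markov} treats Markov databases. Section~\ref{sec:conc} discusses the results.

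\medskip
\noindent{\em Notation:} Strings are bold, $|\by|$ is the length of $\by$, and $[m]=\{1,\dots,m\}$. Logarithms are in base 2, and $H_b$ is the binary entropy function.

\section{Problem Formulation}\label{sec:form}

The database model and the success criterion follow \cite{shirani,be21}. The random deletion pattern is replaced by a choice of the publisher.

\begin{defn}{(Unlabeled Database)}
An \textit{unlabeled database} $\mathcal{C}^{(1)}$ has \textit{i.i.d.} rows $\bX_1,\dots,\bX_m$ with law $\mu_n$ on $\fX^n$, where $q=|\fX|\ge2$ is finite. It is \textit{memoryless} if $\mu_n=p_X^n$. Its \textit{growth rate} is $R=\lim_{n\to\infty}\frac1n\log m$.
\end{defn}

\begin{defn}{(Descriptions and Loss)}
A \textit{description system} is a family $\fY$ of nonempty subsets $z\subseteq\fX$ with costs $c(z)\in[0,1]$, containing every singleton at cost 0. A row $\bx\in\fX^n$ can be published as $\by\in\fY^k$, written $\by\preceq\bx$, if there are indices $i_1<\dots<i_k$ with $x_{i_j}\in y_j$ for all $j$. The indices are not published. Each deleted entry costs 1, so the \textit{loss} is
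$$\ell(\by)=n-k+\sum_{j=1}^k c(y_j).$$
If $\fY$ contains only the singletons, we speak of \textit{pure deletions}.
\end{defn}

\begin{defn}{(Mechanism)}
A \textit{mechanism} is a sequence, indexed by $n$, of random maps from $\mathcal{C}^{(1)}$ to strings $\bY_i\preceq\bX_i$, $i\in[m]$. It is \textit{rowwise} if the $\bY_i$ are drawn independently from a kernel $W(\cdot|\bX_i,\Omega)$, where $\Omega$ is an optional secret key independent of $\mathcal{C}^{(1)}$. It has \textit{budget} $\Delta$ if $\Pr(\ell(\bY_J)>n(\Delta+\eta))\to0$ for every $\eta>0$, where $J$ is uniform on $[m]$. The \textit{published database} $\mathcal{C}^{(2)}$ lists $\bY_i$ in position $\Theta(i)$, where $\Theta$ is an independent uniform permutation.
\end{defn}

Random column deletions and independent deletions in each row are both rowwise mechanisms. For pure deletions we write $\delta$ for the budget.

\begin{defn}{(Matching Scheme)}
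A \textit{matching scheme} observes $(\mathcal{C}^{(1)},\mathcal{C}^{(2)})$ and assigns a user to each published row. Its \textit{success probability} is the probability that row $\Theta(J)$ is assigned to $J$. A \textit{list scheme} assigns a set of users to each published row.
\end{defn}

\begin{defn}{(Matching Capacity)}\label{def:cap}
A number $C$ is the \textit{matching capacity} at budget $\Delta$ if both of the following hold.
\begin{enumerate}
\item[(i)] For $R<C$, there is a list scheme with lists of size bounded independently of $n$, such that against every mechanism with budget $\Delta$ the list of row $\Theta(J)$ contains $J$ with probability tending to 1. If the mechanism is rowwise, this list equals $\{J\}$ with probability tending to 1.
\item[(ii)] For $R>C$, there is a rowwise mechanism with budget $\Delta$ under which the success probability of every matching scheme tends to 0.
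\end{enumerate}
\end{defn}

Lists appear in (i) because a general mechanism may publish the same string for a few similar rows. The attacker in (ii) knows the mechanism and the original database, so the guarantee also covers attackers who hold only a noisy copy.

\section{Matching Capacity of Memoryless Databases}\label{sec:iid}

In this section, we show that the best deletions are governed by the single-letter distortion
$$d(x,z)=\begin{cases}c(z),&x\in z,\\ 1,&x\notin z,\end{cases}$$
and its rate-distortion function $R_d(p,\Delta)=\min\{I(X;Z):X\sim p,\ \E d(X,Z)\le\Delta\}$.

\begin{thm}\label{thm:main}
For every memoryless database, every description system and every $\Delta>0$, the matching capacity is
$$C=R_d(p_X,\Delta).$$
It is attained by a mechanism that reads each row once and remembers only one description. Moreover, for every $n$,
\begin{equation}\label{eq:finite}
nC\le\min I(\bX;\bY)\le nC+\log(n+1),
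\end{equation}
where $\bX\sim p_X^n$ and the minimum is over all kernels with $\bY\preceq\bX$ and $\E\ell(\bY)\le n\Delta$.
\end{thm}

In $R_d$, the event $X\notin Z$ means that a false description is reported in the correct column. The theorem says that reporting nothing, and letting the row close up, is exactly as effective. By \eqref{eq:finite}, the two leakages differ by at most $\log(n+1)$ bits per row.

We first reduce Definition~\ref{def:cap} to two conditions on a single row.

\begin{prop}\label{prop:two}
The matching capacity at budget $\Delta$ is $C\ge 0$ if the following hold.
\begin{enumerate}
\item[(A)] For every $\epsilon>0$ there are $\eta>0$ and sets $\mathcal{T}_n$ with $\mu_n(\mathcal{T}_n)\to1$ such that, for large $n$ and all $\by$ with $\ell(\by)\le n(\Delta+\eta)$,
$$\mu_n\{\bx\in\mathcal{T}_n:\by\preceq\bx\}\le2^{-n(C-\epsilon)}.$$
\item[(B)] There are kernels $W(\by|\bx)$ with budget $\Delta$ and distributions $Q$ on strings such that, for every $\epsilon>0$,
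$$\Pr\big(W(\bY|\bX)>2^{n(C+\epsilon)}Q(\bY)\big)\to0.$$
\end{enumerate}
\end{prop}

\begin{proof}
Let $R<C$ and $\epsilon=(C-R)/3$, so that $m2^{-n(C-\epsilon)}\le2^{-n\epsilon}$ for large $n$. For a published row $\by$ with $\ell(\by)\le n(\Delta+\eta)$, list the users $i$ with $\bX_i\in\mathcal{T}_n$ and $\by\preceq\bX_i$. The true user is listed with probability tending to 1. For a rowwise mechanism, $\bY_J$ is independent of the other rows, so another user is listed with probability at most $2^{-n\epsilon}$. In general, there are at most $2^{an}$ strings of such loss, for a constant $a$. The probability that one of them has $L$ or more listed users is at most $2^{an-n\epsilon L}$. Truncating the lists to a constant size $L>a/\epsilon$ proves (i).

Now let $R>C$ and $\epsilon=(R-C)/3$, and apply $W$ to each row. Call user $i$ \textit{regular} if $W(\bY_i|\bX_i)\le2^{n(C+\epsilon)}Q(\bY_i)$. The expected fraction of irregular users tends to 0. Fix a matching scheme and a set $\mathcal{S}$ of $h$ users. Consider the modified experiment in which the $\bY_i$, $i\in\mathcal{S}$, are drawn \textit{i.i.d.} from $Q$, independently of everything else. In it, given both databases and the values of $\Theta$ outside $\mathcal{S}$, the restriction of $\Theta$ to $\mathcal{S}$ is uniform over $h!$ bijections. Hence all of $\mathcal{S}$ is matched correctly with probability at most $1/h!$.

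By a change of measure and a union bound, the probability in the original experiment that some $h$ regular users are all matched correctly is at most
$$\binom mh\frac{2^{hn(C+\epsilon)}}{h!}\le\left(\frac{e^2m2^{n(C+\epsilon)}}{h^2}\right)^h.$$
For $h=\lceil2e\sqrt{m2^{n(C+\epsilon)}}\rceil$ this is at most $4^{-h}\to0$, while $h/m\to0$. This proves (ii).
\end{proof}

Next, we describe the mechanism. For $\lambda\ge0$ and a distribution $r$ on $\fY$, put
$$w_0=2^{-\lambda},\qquad w(x,z)=2^{-\lambda d(x,z)}\ge w_0,\qquad N(x)=\sum_z r(z)w(x,z).$$
The mechanism keeps a state in $\fY$, starting from $Z_0\sim r$. On reading $x_i$, it draws $Z_i$ from $K_{x_i}(Z_{i-1},\cdot)$, where
\begin{equation}\label{eq:K}
K_x(z',z)=\frac{w_0\mathbf{1}_{[z=z']}+r(z)\big(w(x,z)-w_0\big)}{N(x)}.
\end{equation}
It publishes $Z_i$ if $x_i\in Z_i$, and deletes the entry otherwise. Let $W(\by|\bx)$ be the resulting kernel.

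\begin{lem}\label{lem:mech}
Let $\theta_z=2^{-\lambda(1-c(z))}$ and $T(z',z)=\theta_z\mathbf{1}_{[z=z']}+(1-\theta_z)r(z)$. Then
$$Q_k(\by)=r(y_1)\prod_{j=2}^kT(y_{j-1},y_j)$$
is a probability distribution on $\fY^k$, where $Q_0$ gives mass 1 to the empty string. For all $\bx$ and $\by\preceq\bx$,
\begin{equation}\label{eq:W}
W(\by|\bx)\le\frac{Q_{|\by|}(\by)\,2^{-\lambda\ell(\by)}}{\prod_{i=1}^nN(x_i)}.
\end{equation}
\end{lem}

\begin{proof}
We have $\sum_{z'}r(z')T(z',z)=r(z)$. Summing over $y_1,y_2,\dots$ in this order shows that $Q_k$ has total mass 1. From \eqref{eq:K},
$$N(x)K_x(z',z)=\begin{cases}2^{-\lambda c(z)}\,T(z',z),&x\in z,\\ 2^{-\lambda}\,\mathbf{1}_{[z=z']},&x\notin z.\end{cases}$$
In particular, the state changes only when something is published.

Fix $\bx$, $\by\in\fY^k$ and $Z_0=y_0$, and suppose that $\by$ is published at times $i_1<\dots<i_k$. Put $i_{k+1}=n+1$. For $i_j<i<i_{j+1}$ the state is $y_j$ and nothing is published, so $x_i\notin y_j$. Thus $i_j$ is the last index before $i_{j+1}$ with $x_{i_j}\in y_j$. This determines $i_k,i_{k-1},\dots,i_1$ in turn, so at most one trajectory produces $\by$. Its probability is $2^{-\lambda\ell(\by)}\prod_{j=1}^kT(y_{j-1},y_j)/\prod_iN(x_i)$. Averaging over $y_0\sim r$ gives \eqref{eq:W}.
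\end{proof}

The attack rests on the following count.

\begin{lem}\label{lem:count}
If $f\ge0$ satisfies $\sum_xf(x)w(x,z)\le1$ for all $z\in\fY$, then for every $\by$,
$$\sum_{\bx:\,\by\preceq\bx}\ \prod_{i=1}^nf(x_i)\le2^{\lambda\ell(\by)}.$$
\end{lem}

\begin{proof}
Scan any $\bx\in\fX^n$ from the left, matching the first unmatched description of $\by$ whenever it contains the current symbol. Let $z_i$ be the first unmatched description before step $i$, or a fixed description once $\by$ is exhausted. Since $z_i$ depends only on $x_1,\dots,x_{i-1}$, summing over $x_n,x_{n-1},\dots$ gives
$$\sum_{\bx\in\fX^n}\prod_if(x_i)w(x_i,z_i)\le1.$$
If $\by\preceq\bx$, the scan matches all of $\by$. Then $\sum_id(x_i,z_i)\le\ell(\by)$, so $\prod_iw(x_i,z_i)\ge2^{-\lambda\ell(\by)}$.
\end{proof}

We use two standard facts of rate-distortion theory \cite[Ch. 2]{berger}. First, for every $p$, $\lambda\ge0$ and $\Delta\ge0$,
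\begin{equation}\label{eq:dual}
\min_r\Big[-\sum_xp(x)\log N(x)\Big]\le R_d(p,\Delta)+\lambda\Delta.
\end{equation}
Second, for $\Delta>0$ there are $\lambda\ge0$ and $r$ such that $V(z|x)=r(z)w(x,z)/N(x)$ is an optimal test channel for $R_d(p_X,\Delta)=C$, its output law is $r$, and
\begin{equation}\label{eq:kkt}
\E[-\log N(X)]=C+\lambda\Delta,\qquad \sum_x\frac{p_X(x)}{N(x)}w(x,z)\le1\quad\forall z\in\fY.
\end{equation}
If $C>0$, then $\E d(X,Z)=\Delta$ under $V$. If $C=0$, we take $\lambda=0$ and let $r$ be a point mass at a description $z$ with $\E d(X,z)\le\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda$ and $r$ as in \eqref{eq:kkt}, and let $f=p_X/N$. For (A), take
$$\mathcal{T}_n=\Big\{\bx:\prod_iN(x_i)\le2^{-n(C+\lambda\Delta-\eta)}\Big\}.$$
Its probability tends to 1 by the Law of Large Numbers. Since $\mu_n(\bx)=\prod_if(x_i)N(x_i)$, Lemma~\ref{lem:count} bounds the probability in (A) by $2^{-n(C-(1+\lambda)\eta)}$, which suffices for small $\eta$.

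For (B), run \eqref{eq:K} on $\bX\sim p_X^n$. We have $\sum_{z'}r(z')K_x(z',z)=V(z|x)$, and $X_i$ is independent of $Z_{i-1}$. By induction, every pair $(X_i,Z_i)$ has law $p_X(x)V(z|x)$ and every $Z_i$ has law $r$. Also $\ell(\bY)=\sum_id(X_i,Z_i)$, so $\E\ell(\bY)\le n\Delta$ and $\lambda\E\ell(\bY)=\lambda n\Delta$.

The loss concentrates around its mean. If $C=0$, the state is constant and the summands are \textit{i.i.d.} Otherwise, put $\beta=\E[w_0/N(X)]$. Then $\beta<1$, since $\beta=1$ would force $V(z|x)=r(z)$ on the support of $p_X$. Averaging \eqref{eq:K} over $x$ shows that $(Z_i)$ has transition probabilities $\beta\mathbf{1}_{[z=z']}+(1-\beta)r(z)$. Hence the covariance of summands $i<j$ is at most $\beta^{j-i-1}$ in absolute value, and Chebyshev's inequality applies. In particular, the mechanism has budget $\Delta$.

With $Q(\by)=Q_{|\by|}(\by)/(n+1)$, Lemma~\ref{lem:mech} gives
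\begin{equation}\label{eq:dens}
\log\frac{W(\bY|\bX)}{Q(\bY)}\le\log(n+1)-\lambda\ell(\bY)-\sum_i\log N(X_i).
\end{equation}
Divided by $n$, the right-hand side tends to $C$ in probability. This proves (B), and Proposition~\ref{prop:two} gives the capacity.

The expectation of the left-hand side of \eqref{eq:dens} is at least $I(\bX;\bY)$, which gives the upper bound in \eqref{eq:finite}. For the lower bound, Lemma~\ref{lem:count} says that $g(\bx|\by)=\mathbf{1}_{[\by\preceq\bx]}2^{-\lambda\ell(\by)}\prod_if(x_i)$ sums to at most 1 over $\bx$. Thus every admissible kernel satisfies
$$I(\bX;\bY)\ge\E\log\frac{g(\bX|\bY)}{\mu_n(\bX)}=n(C+\lambda\Delta)-\lambda\E\ell(\bY)\ge nC.\qedhere$$
\end{proof}

For pure deletions $d$ is the Hamming distortion, and Erokhin's solution \cite{erokhin} makes everything explicit.

\begin{cor}{(Pure Deletions)}\label{cor:pure}
The capacity is 0 for $\delta\ge1-\max_xp_X(x)$. For smaller $\delta>0$, let $u<\max_xp_X(x)$ solve $\sum_x\min\{p_X(x),u\}=\delta+u$. Then
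$$C=(1-\delta)\log(1-\delta)+\delta\log u-\sum_xp_X(x)\log\max\{p_X(x),u\}.$$
An optimal mechanism publishes a symbol $x$ if it equals the last published symbol, and otherwise deletes it with probability $\min\{1,u/p_X(x)\}$. If $\delta\le(q-1)\min_xp_X(x)$, then $C$ equals \eqref{eq:be}.
\end{cor}

Here $w_0=u/(1-\delta)$, the initial state has law $r(z)=[p_X(z)-u]^+/(1-\delta-u)$, and $N(x)=\max\{p_X(x),u\}/(1-\delta)$. As an example, take $p_X=(0.49,0.49,0.02)$ and $\delta=0.3$. The bound \eqref{eq:be} is negative, and random column deletions leave the capacity at $0.785$. The capacity against the best publisher is $0.134$.

\begin{cor}{(Partial Deletion Location Information)}
Let $0<\delta<1$ and $0\le\alpha<1$. Suppose that a fraction $\alpha\delta$ of the columns, chosen independently of the data, is deleted and announced, and that the publisher may silently delete $(1-\alpha)\delta n$ more entries per row. The capacity is $(1-\alpha\delta)R_d(p_X,\delta')$, where $d$ is the Hamming distortion and $\delta'=(1-\alpha)\delta/(1-\alpha\delta)$. If $\delta'\le(q-1)\min_xp_X(x)$, it equals
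$$(1-\alpha\delta)\left(H(X)-H_b\left(\frac{1-\delta}{1-\alpha\delta}\right)\right)-(1-\alpha)\delta\log(q-1).$$
\end{cor}

This follows by applying Theorem~\ref{thm:main} to the remaining columns. The last expression is the achievable rate of \cite[Theorem 1]{be21}, which is therefore an exact minimax value in this range.

\section{Arbitrary Databases}\label{sec:arb}

Section~\ref{sec:iid} assumed a known memoryless distribution, which a publisher may not trust. Lemma~\ref{lem:mech}, however, holds for each individual row. We use it to obtain a guarantee that depends only on the empirical distribution $P_\bx$ of the symbols in a row $\bx$. A user is \textit{$k$-anonymous} if at least $k$ users, including that user, have the same published row.

\begin{thm}\label{thm:arb}
There is a constant $A$, depending only on the description system, with the following property. For all $n\ge2$ and $\Delta,\rho\ge0$, there is a set of
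$$M\le2^{n\rho+An^{2/3}\log n}$$
strings such that every $\bx\in\fX^n$ with $R_d(P_\bx,\Delta)\le\rho$ can be published as one of them, with loss at most $n\Delta+An^{2/3}$. If any database of $m$ such rows is published in this way, all but at most $kM$ users are $k$-anonymous, and every matching scheme has success probability at most $M/m$.
\end{thm}

\begin{proof}
Let $b=\lceil n^{1/3}\rceil$. Group the strings over $\fY$ of length at most $b$ into classes, according to their first description and the number of occurrences of each ordered pair of adjacent descriptions. There are $\kappa\le1+|\fY|(b+1)^{|\fY|^2}$ classes. Let $Q^*$ choose a class uniformly and then a string uniformly within it. The distributions $Q_k$ of Lemma~\ref{lem:mech} are constant on classes, so $Q_{|\by|}(\by)\le\kappa Q^*(\by)$ for all $\lambda$ and $r$.

Fix $\bx$ with $R_d(P_\bx,\Delta)\le\rho$, and cut it into $B=\lceil n/b\rceil$ blocks of length at most $b$. Draw $B$ independent strings from $Q^*$. Let $\mathcal{E}$ be the event that each block can be published as the corresponding string. On $\mathcal{E}$, the concatenation is a publication of $\bx$, and its loss $\ell$ is the sum of the block losses. Summing \eqref{eq:W} over $\by$ in each block, multiplying over the blocks, and then choosing $r$ by \eqref{eq:dual}, we get
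$$F(\lambda):=\E\big[\mathbf{1}_\mathcal{E}2^{-\lambda\ell}\big]\ge\kappa^{-B}\prod_iN(x_i)\ge\kappa^{-B}2^{-n(\rho+\lambda\Delta)}\qquad\forall\lambda\ge0.$$

Consider the tilted law with density $\mathbf{1}_\mathcal{E}2^{-\lambda\ell}/F(\lambda)$. Under it the block losses are independent and lie in $[0,b]$, so the variance of $\ell$ is at most $\sigma^2/4$, where $\sigma=b\sqrt B$. The mean of $\ell$ is continuous in $\lambda$. It tends to 0 as $\lambda\to\infty$, because each block can be published with no loss.

If the mean at $\lambda=0$ is at most $n\Delta+\sigma$, take $\lambda=0$. Otherwise choose $\lambda$ so that the mean equals $n\Delta+\sigma$. In both cases, by Chebyshev's inequality, with tilted probability at least $3/4$ we have $\ell\le n\Delta+2\sigma$ and $\lambda\ell\ge\lambda n\Delta$. Undoing the tilt,
$$\Pr(\mathcal{E},\ \ell\le n\Delta+2\sigma)\ge\tfrac34F(\lambda)2^{\lambda n\Delta}\ge\tfrac34\kappa^{-B}2^{-n\rho}.$$

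The law of the concatenation does not depend on $\bx$. Draw $M=\lceil\frac43\kappa^B2^{n\rho}(n\ln q+1)\rceil$ independent copies of it. The probability that some such $\bx$ is left uncovered is at most $q^ne^{-n\ln q-1}<1$. Since $\sigma=O(n^{2/3})$ and $B\log\kappa=O(n^{2/3}\log n)$, the required set exists.

Finally, the users fall into at most $M$ groups with identical published rows. The groups of size below $k$ contain at most $kM$ users in total. Given both databases, $\Theta$ is uniform within each group, so a scheme matches at most one user per group in expectation.
\end{proof}

\begin{cor}{($k$-Anonymity Threshold)}
Let the rows follow any stationary ergodic process with marginal $p_X$, and let $R>R_d(p_X,\Delta)$. Then a mechanism with budget $\Delta$ makes all but a vanishing fraction of the users $k$-anonymous, with $k$ exponential in $n$. If the database is memoryless and $R<R_d(p_X,\Delta)$, there is a constant $k$ such that under every mechanism with budget $\Delta$ only a vanishing fraction of the users is $k$-anonymous.
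\end{cor}

The first part follows from Theorem~\ref{thm:arb}, the ergodic theorem and the continuity of $R_d$ in $p$. For the second, take $k=2L$ in the proof of Proposition~\ref{prop:two}. The list there depends only on the published string, so it misses at least half of every group of size $k$ or more. Thus, for a given marginal, memoryless data is the hardest to anonymize.

\section{Markov Databases}\label{sec:markov}

We now let each row be a stationary Markov chain whose transition matrix $\bP$ has positive entries. Let $\bar H$ be its entropy rate, and let $P_{\min}$ and $P_{\max}$ be the smallest and largest entries of $\bP$. The \textit{binary symmetric chain} changes its symbol with probability $\gamma\in(0,1)$ at each step. We construct the mechanisms backwards, by finding a law for the published row from which the original row can be generated.

\begin{thm}\label{thm:markov}
Consider pure deletions with budget $\delta>0$.
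\begin{enumerate}
\item[(a)] If $\delta\le\frac{q-1}2\big(P_{\max}-\sqrt{P_{\max}^2-P_{\min}^2}\big)$, the matching capacity is
$$C=\bar H-H_b(\delta)-\delta\log(q-1).$$
\item[(b)] For the binary symmetric chain with $\gamma\ge1/2$, the matching capacity is $H_b(\gamma)-H_b(\delta)$ for $\delta<1-\gamma$, and 0 for $\delta\ge1-\gamma$.
\end{enumerate}
\end{thm}

Part (b) shows that, with memory, deletion can be strictly stronger than falsification. For $\gamma>1/2$ the capacity vanishes at $\delta=1-\gamma<1/2$, whereas the Hamming rate-distortion function is positive up to distortion $1/2$.

\begin{proof}
In (b), if $\delta\ge1-\gamma$, publish one symbol from each run. The loss per entry tends to $1-\gamma$, and the published row takes at most $2n$ values. So (B) holds with $C=0$ and $Q$ uniform, and (A) is trivial. In all remaining cases $\xi=\delta/(q-1)$ is less than $1/q$.

Apply Lemma~\ref{lem:count} with $f\equiv1-\delta$ and $2^{-\lambda}=\xi/(1-\delta)$. A string of loss at most $n(\delta+\eta)$ is a subsequence of at most $2^{n(H_b(\delta)+\delta\log(q-1)+\lambda\eta)}$ rows. With $\mathcal{T}_n=\{\bx:\mu_n(\bx)\le2^{-n(\bar H-\eta)}\}$, this gives (A).

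For (B), define a channel $\Phi$ on infinite input sequences. At each step, let $z$ be the first unused input symbol. With probability $1-\delta$ the channel outputs $z$ and marks it as used. Otherwise it outputs one of the other symbols, each with probability $\xi$, and uses nothing.

Suppose that some random input $\bY^\infty$ makes the first $n$ outputs $\bX$ have law $\mu_n$. Let $\bY$ be the part of the input used in these steps. Then $\bY\preceq\bX$ and $\ell(\bY)\sim Binomial(n,\delta)$. Let $W$ be the conditional law of $\bY$ given $\bX$, and let $(n+1)Q(\by)$ be the probability that $\bY^\infty$ begins with $\by$, for $|\by|\le n$. Since the input and output of $\Phi$ determine which steps use a symbol,
$$\frac{W(\by|\bx)}{Q(\by)}\le\frac{(n+1)(1-\delta)^{|\by|}\xi^{n-|\by|}}{\mu_n(\bx)}.$$
The Law of Large Numbers then gives (B). It remains to construct $\bY^\infty$.

\textit{Part (a).} If $P_{\max}=P_{\min}$, the rows are uniform and Corollary~\ref{cor:pure} applies. Otherwise put $\omega=P_{\max}-P_{\min}$ and define $s>0$ by $(1+2s)^2=(P_{\max}+P_{\min})/\omega$. The hypothesis on $\delta$ is equivalent to
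\begin{equation}\label{eq:s}
\xi(1+2s)\le s(P_{\min}-s\omega).
\end{equation}
Let $\mathcal{V}$ be the set of real row vectors indexed by $\fX$ whose entries sum to 1 and whose negative entries sum to at least $-s$. For $v\in\mathcal{V}$ and $a\in\fX$, with $e_a$ the unit vector at $a$, define
$$\psi_v(a)=(v\bP)_a-\xi,\qquad v^a=\frac{(v\bP)_ae_a-\xi v}{\psi_v(a)}.$$
Since $(v\bP)_a\ge P_{\min}-s\omega$, \eqref{eq:s} gives $\psi_v(a)\ge\xi(1+s)/s>0$. The entries of $v^a$ sum to 1, and its negative entries sum to at least $-\xi(1+s)/\psi_v(a)\ge-s$. Hence $v^a\in\mathcal{V}$. Also $\sum_a\psi_v(a)=1-q\xi$.

We can therefore define a process $\mathbf{U}$ which, in state $v$, emits $a$ with probability $\psi_v(a)/(1-q\xi)$ and moves to $v^a$. Form $\bX$ as follows: at each step, with probability $q\xi$ output a uniform symbol, and otherwise output the next symbol of $\mathbf{U}$. We claim that, starting from $v$, a string $\bx$ is output first with probability
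$$\pi_v(\bx)=\sum_{b}v_b\,P_{b,x_1}P_{x_1,x_2}\cdots P_{x_{|\bx|-1},x_{|\bx|}}.$$
This holds for the empty string. By induction and linearity in $v$, the probability of $a\bx$ is
$$\xi\pi_v(\bx)+\psi_v(a)\pi_{v^a}(\bx)=(v\bP)_a\pi_{e_a}(\bx)=\pi_v(a\bx).$$
Starting from the stationary distribution, we get $\bX\sim\mu_n$.

Finally, if $z$ is the next symbol of $\mathbf{U}$, a step outputs $z$ with probability $1-\delta$ and each other symbol with probability $\xi$. After an output $z$, the position in $\mathbf{U}$ advances with probability $(1-q\xi)/(1-\delta)$. Toss the coins for these advances beforehand, and let $\bY^\infty$ be $\mathbf{U}$ with each symbol repeated the corresponding geometric number of times. Then $\bX$ is the output of $\Phi$ on $\bY^\infty$.

\textit{Part (b).} Let $\delta<1-\gamma$. With $t=\zeta/(1-\delta)$, define power series in $\zeta$ by
$$g(\zeta)=\frac{1-\delta^2t^2}{1-\gamma t+\delta(1-\gamma-\delta)t^2},\qquad a(\zeta)=\frac{(1-\gamma-\delta)g(\zeta)+\delta}{1-\delta}.$$
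The polynomial $\tau^2-\gamma\tau+\delta(1-\gamma-\delta)$ equals $\delta(1-2\gamma)\le0$ at $\tau=\delta$. Its roots are thus real, and they satisfy $0<\tau_-\le\delta\le\tau_+<\gamma<1-\delta$. Hence
$$g(\zeta)=(1+\delta t)\left(1+\frac{(\tau_+-\delta)t}{1-\tau_+t}\right)\frac1{1-\tau_-t}$$
has nonnegative coefficients and converges at $\zeta=1$. We have $g(0)=1$ and $g(1)=(1-2\delta)/(1-\gamma-\delta)$, so $a(1)=1$. Thus $g/g(1)$ and $a$ are probability generating functions. Substituting the definitions gives
\begin{equation}\label{eq:gf}
(1-\delta)a+\delta(g-1)=(1-\gamma)g,\qquad (1-\delta)\frac{g-1}\zeta+\delta\zeta a=\gamma g.
\end{equation}

Take a uniform bit $X_0$, regarded as the last output before the first step. Encode the unused input of $\Phi$ by its flips $\mathbf{G}=(G_1,G_2,\dots)$. Here $G_1$ indicates that the first unused symbol differs from the last output, and $G_j$, $j\ge2$, indicates that the $j$\textsuperscript{th} unused symbol differs from its predecessor. Let $F$ indicate that the next output differs from the last one, and let $\mathbf{G}'$ be the encoding after this step. Then
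$$(F,\mathbf{G}')=\begin{cases}\big(G_1,\ (G_2,G_3,\dots)\big)&\text{with probability }1-\delta,\\ \big(1-G_1,\ (1,G_2,G_3,\dots)\big)&\text{with probability }\delta.\end{cases}$$
Choose $\mathbf{G}=1^{j_0}0\,1^{j_1}0\,1^{j_2}0\cdots$ with independent exponents, independently of $X_0$, where $j_0$ has generating function $g/g(1)$ and the others have generating function $a$. Then $\mathbf{G}'$ has the same form, and its later exponents are \textit{i.i.d.} with generating function $a$, independently of $F$ and of its first exponent $j_0'$.

The two left-hand sides in \eqref{eq:gf}, divided by $g(1)$, are $\E[\zeta^{j_0'}\mathbf{1}_{[F=0]}]$ and $\E[\zeta^{j_0'}\mathbf{1}_{[F=1]}]$. So $F\sim\text{Bern}(\gamma)$ is independent of $\mathbf{G}'$, and $\mathbf{G}'$ has the law of $\mathbf{G}$. By induction the output flips are \textit{i.i.d.} Bern$(\gamma)$, so $\bX\sim\mu_n$.
\end{proof}

A publisher who must keep every entry can instead insert dummy ones. In this case $\bx$ can be published as any string $\by$ over $\fX$ that contains it as a subsequence, with loss $\ell(\by)=|\by|-n$. The other definitions and Proposition~\ref{prop:two} carry over with this relation in place of $\by\preceq\bx$. Running the mechanism of Section~\ref{sec:iid} from the published row to the original one gives the capacity.

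\begin{thm}\label{thm:pad}
Consider dummy insertions with budget $\Delta>0$. Let $\nu$ be the probability that two consecutive entries of a row differ, let $t=\Delta/\nu$, and let $\bP^\circ$ be $\bP$ with its diagonal set to zero. If
$$\boldsymbol{\Gamma}=\mathbf{I}-(\mathbf{I}+t\bP^\circ)^{-1}(\mathbf{I}-\bP)$$
exists and has nonnegative entries, the matching capacity is
$$C=\bar H-(\nu+\Delta)H_b\left(\frac\Delta{\nu+\Delta}\right).$$
The condition holds for all sufficiently small $\Delta$. For every binary symmetric chain it holds for all $\Delta\le1-\gamma$, and the capacity is 0 for $\Delta\ge1-\gamma$.
\end{thm}

\begin{proof}
Let $\theta=t/(1+t)=\Delta/(\nu+\Delta)$. Consider a filter that reads a string from the left, keeps each symbol equal to the last kept one, and drops each other symbol with probability $\theta$. If $\bx$ is a subsequence of $\by$, exactly one trajectory on input $\by$ outputs $\bx$. As in Lemma~\ref{lem:mech}, it is the rightmost embedding of $\bx$. Its probability is $\theta^{\ell(\by)}(1-\theta)^{\mathrm{runs}(\bx)}$, where $\mathrm{runs}(\bx)$ is the number of runs of $\bx$.

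These probabilities sum to at most 1 over $\bx$. Hence a string of loss at most $n(\Delta+\eta)$ contains at most
$$\theta^{-n(\Delta+\eta)}(1-\theta)^{-n(\nu+\eta)}=2^{n((\nu+\Delta)H_b(\theta)+O(\eta))}$$
rows with at most $n(\nu+\eta)$ runs. Taking $\mathcal{T}_n$ to be the rows with at most this many runs and probability at most $2^{-n(\bar H-\eta)}$ gives (A).

For (B), note that the rows of $\boldsymbol{\Gamma}$ sum to 1. Let $\bY^\infty$ be a Markov chain with transition matrix $\boldsymbol{\Gamma}$, whose first symbol has the stationary law of $\bP$. Apply the filter, forcing it to keep the first symbol. Let $\bX$ be the first $n$ kept symbols, and let $\bY$ be the input up to the last of them.

After $a$ is kept, let $u_a(b)$ be the expected number of times $b$ is read, up to and including the next kept symbol. Let $\mathbf{D}_a$ be diagonal, with entry 0 at $a$ and $\theta$ elsewhere. The row vector $u_a$ solves $u_a=(e_a+u_a\mathbf{D}_a)\boldsymbol{\Gamma}$, and the solution is unique since $\theta<1$. Row $a$ of $\bP+t\bP^\circ$ is this solution: multiplying it by $\mathbf{D}_a$ gives row $a$ of $t\bP^\circ$, and $(\mathbf{I}+t\bP^\circ)\boldsymbol{\Gamma}=\bP+t\bP^\circ$. The next kept symbol therefore has law $u_a(\mathbf{I}-\mathbf{D}_a)$, which is row $a$ of $\bP$. So $\bX\sim\mu_n$.

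The number of symbols dropped after $a$ has mean $t(1-P_{a,a})$ and a geometric tail. By the Law of Large Numbers for Markov chains, $\ell(\bY)/n\to t\nu=\Delta$ in probability. Let $W$ be the conditional law of $\bY$ given $\bX$. Let $Q(\by)$ be the probability that $\bY^\infty$ begins with $\by$, divided by $|\by|(|\by|+1)$. By uniqueness of the trajectory,
$$\frac{W(\by|\bx)}{Q(\by)}\le\frac{|\by|(|\by|+1)\,\theta^{\ell(\by)}(1-\theta)^{\mathrm{runs}(\bx)-1}}{\mu_n(\bx)},$$
which gives (B).

As $\Delta\to0$, $\boldsymbol{\Gamma}$ tends to the positive matrix $\bP$. For the binary symmetric chain, $\nu=\gamma$, and $\boldsymbol{\Gamma}$ is binary symmetric with flip probability $\gamma/(1-\Delta)$. This is at most 1 when $\Delta\le1-\gamma$. At $\Delta=1-\gamma$ the formula gives $C=0$, and the same mechanism serves all larger budgets.
\end{proof}

\section{Conclusion}\label{sec:conc}

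We have determined how well a publisher can protect a time-indexed database by deleting and coarsening its entries. For every memoryless database the matching capacity is a single-letter rate-distortion function, attained by a one-pass mechanism with one symbol of memory. It is also the threshold for $k$-anonymity with large $k$, and the privacy guarantee extends to arbitrary rows through their empirical distributions. The achievable rate of \cite{be21} is thereby identified as an exact minimax value for uniform data, and for general memoryless data at small budgets. For Markov databases we have found exact capacities under deletions and under dummy insertions, in the ranges given by Theorems~\ref{thm:markov} and~\ref{thm:pad}. Outside these ranges the Markov capacities remain open. So do the exact capacities when the attacker holds only a noisy copy of the data, and when deletions and insertions are used together.

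\end{document}
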